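\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathcal R}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\TT}{\mathbb T}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Rd}{\mathsf R}
\newcommand{\D}{\mathsf D}
\newcommand{\rec}{\mathsf{rec}}
\newcommand{\ev}{\mathsf{ev}}
\newcommand{\Smooth}{\mathbf{Smooth}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\pair}[2]{\langle #1,\,#2\rangle}
\newcommand{\boldit}[1]{\textbf{\textit{#1}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{No Function Types in Sound Reverse Derivative Categories\\ with Division}
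\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a reverse derivative category over the reals \emph{sound} if its first-order morphisms denote smooth functions and are differentiated by the usual rules. We prove that a sound reverse derivative category with a total operation inverting the numbers $1+x^2$ cannot have the function type $\R\Rightarrow\R$, with evaluation linear in the function. More generally, in a sound model of forward differentiation with this operation, the least order of a simple type that can carry the cotangents of $\R\Rightarrow\R$ linearly is exactly two. We assume no topology on function types and allow higher-order terms to define arbitrary new smooth functions. Without division, we prove that no sound closed reverse derivative category has a reverse rule for application that is natural in the result type.
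\end{abstract}

\section{Introduction}

This paper is about a conflict between three things one would like from the semantics of a differentiable programming language: \boldit{reverse derivatives}, \boldit{function types}, and \boldit{soundness} for ordinary calculus.

Alvarez-Picallo, Ghica, Sprunger and Zanasi~\cite{AGSZ} prove the soundness of a reverse-mode automatic differentiation (AD) algorithm in the style of Pearlmutter and Siskind~\cite{PS}. The algorithm acts on a cartesian closed category of string diagrams. Its specification lives in a reverse derivative category~\cite{RDC}, and the theorem covers only diagrams with first-order inputs and outputs. The authors remark, without proof, that reverse derivative categories lack a natural version with exponentials. Forward differentiation has one, the differential $\lambda$-categories~\cite{BEM}. A reverse counterpart would specify AD at all types and would give a meaning to a first-class reverse derivative. So one would like to know whether the definition has merely not been found, or whether there is an obstruction.

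Our main result is that there is an \boldit{obstruction} (Theorem~\ref{thm:main}). Suppose that a reverse derivative category contains the real polynomials, and that its first-order morphisms denote smooth functions and are differentiated by the usual rules (Def.~\ref{def:sound}). Suppose also that it has division, in the weak form of a total operation $\rec$ with
\[
(1+x^2)\cdot\rec(1+x^2)=1 .
\]
Then it has no exponential $\R\Rightarrow\R$ whose evaluation map is linear in the function. This linearity is the condition already imposed in the forward theory. We assume no further axiom relating reverse derivatives to currying, so the result covers every choice of such axioms. If the first-order morphisms are exactly the smooth maps, even linearity can be dropped (Theorem~\ref{thm:bare}).

In a reverse derivative category every type serves as its own type of cotangents, and one might blame this convention. Our second result is a \boldit{lower bound on cotangent types} that does not use it (Theorem~\ref{thm:order}). In a sound closed model of forward differentiation with division, no tuple of numbers and first-order functions, added pointwise, can represent the cotangents of $\R\Rightarrow\R$. The type $(\R\Rightarrow\R)\Rightarrow\R$ can, so the bound is exact.

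Our third result concerns \boldit{naturality} and needs only polynomial arithmetic (Theorem~\ref{thm:natural}). In a closed category, if the reverse rule for application is natural in the result type, one can write a first-order program whose derivative is zero and which takes both values $0$ and $1$. No such category is sound. This turns the remark of~\cite{AGSZ} into a theorem, with `natural' read in its technical sense.

The difficulty in the first two results is that very little is known about a hypothetical model. Reverse derivatives at higher types may define new smooth functions of arbitrary growth. Linear functionals need not be continuous, and may even be able to inspect the code of their argument. We recover enough continuity from a mean value theorem for the ultrahyperbolic equation, and then diagonalise against the growth rates that the model itself can define.

\section{Reverse derivatives at function types}

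We write morphisms as terms with free variables.

\subsection{Reverse derivative categories}

A \emph{cartesian differential category}~\cite{BCS} is a cartesian left-additive category with an operator sending $f:A\to B$ to its forward derivative $\D[f]:A\times A\to B$. Partial derivatives are obtained by setting the other tangent components to zero. A morphism $L:\Gamma\times A\to B$ is \emph{linear} in $A$ if its partial derivative in $A$, in direction $a'$, is $L(g,a')$. We then write $L:A\to B$ and call $\Gamma$ the \emph{context}. Linear maps are additive and closed under composition. By the chain rule, they commute with differentiation in any variable that is not in their context.

A \emph{reverse derivative category}~\cite[Def.~13]{RDC} has instead an operator sending $f:A\to B$ to $\Rd[f]:A\times B\to A$. Its axioms include
\begin{equation}\label{eq:rd}
\Rd[f](a,0)=0,\qquad \Rd[g\circ f](a,c)=\Rd[f]\bigl(a,\Rd[g](f(a),c)\bigr).
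\end{equation}
The same laws hold for partial reverse derivatives, obtained by discarding the context component of the result, and these commute with substitution in the context.

By \cite[Thms.~16 and~42]{RDC}, a reverse derivative category is a cartesian differential category in which every linear map $L:A\to B$ has a linear \emph{transpose} $L^\dagger:B\to A$ in the same context. Transposition commutes with substitution in the context, and
\[
(L'\circ L)^\dagger=L^\dagger\circ L'^\dagger,\qquad L^{\dagger\dagger}=L,\qquad \Rd[f]=\D[f]^\dagger .
\]

\begin{definition}
A \emph{function type} in a cartesian differential category is an exponential $A\Rightarrow B$ for which the map $\ev_a:u\mapsto u(a)$ is linear, in the context $a:A$. The category is \emph{closed} if it has all function types.
\end{definition}

This is the standard notion of closure for forward derivatives~\cite[Def.~2.9]{LemJ}. Since $\ev_a$ is linear, addition on a function type is pointwise and derivatives commute with $\lambda$-abstraction. In particular, a map into a function type is linear exactly when its uncurried form is.

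\subsection{Soundness}

Fix an object $\R$. A \emph{program} is any morphism $\R^n\to\R^m$, however it was constructed. Unless stated otherwise $m=1$.

\begin{definition}\label{def:sound}
A cartesian differential category is \emph{sound} if the following hold.
\begin{itemize}
\item[(S1)] The real polynomial maps form a cartesian differential subcategory on the powers of $\R$.
\item[(S2)] Every program satisfies $\D[f](x,v)=\sum_i v_i\,\partial_if(x)$, where $\partial_if(x)=\D[f](x,e_i)$.
\item[(S3)] Every program $f$ has a smooth \emph{denotation} $\sem f:\RR^n\to\RR^m$. The map $\sem-$ fixes polynomials and preserves composition, tupling and $\D$.
\end{itemize}
A reverse derivative category is sound if its forward derivative is sound and $\Rd$ is the usual reverse derivative on polynomials. A sound category \emph{has division} if it has a program $\rec:\R\to\R$ with $(1+x^2)\cdot\rec(1+x^2)=1$.
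\end{definition}

Condition (S2) says that the derivative of a program is given by its gradient. Together with the chain rule it makes the usual calculus of partial derivatives valid for programs. It follows from (S1) and (S3) when $\sem-$ is injective, but we do not assume injectivity. We will often use this consequence of (S2): \emph{a program $f(p,s)$ that is linear in $s:\R$ equals $s\cdot f(p,1)$}. In a sound reverse derivative category such a map is its own transpose, because multiplication is.

The denotation of $\rec$ is a smooth function equal to $1/x$ for $x\ge1$. Its other values do not matter. Note that such a function cannot be analytic.

The category $\Smooth$ of Euclidean spaces and smooth maps is a sound reverse derivative category with division. Convenient vector spaces form a sound \emph{closed} cartesian differential category with division~\cite[Ex.~2.13]{LemJ}. So our hypotheses are compatible with reverse derivatives and with function types separately.

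\subsection{Pairings and kernels}

We now isolate what reverse differentiation at function types says about programs. A \emph{family} is a program $u(p,y)$ in which a list $p$ of real variables is regarded as parameters. We write $u_p$ for the result of substituting real constants for them.

\begin{definition}\label{def:pairing}
A \emph{pairing} of arity $d\ge1$ on a sound category assigns a program $\pair wu(p)$ to any two families $w(p,x)$ and $u(p,y)$ with the same parameters, where $x:\R$ and $y:\R^d$. The following must hold after taking denotations.
\begin{itemize}
\item[(P1)] The pairing commutes with substitution of programs for the parameters.
\item[(P2)] It is additive in each argument.
\item[(P3)] $\partial_{p_i}\pair wu=\pair{\partial_{p_i}w}{u}+\pair{w}{\partial_{p_i}u}$.
\end{itemize}
A \emph{kernel} for the pairing is a family $K(a,y)$ such that $\pair{w}{K_a}$ and $w(a)$ have the same denotation, for every program $w(x)$ and every $a\in\RR$.
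\end{definition}

By (P2) and (P3), the denotation of $\pair{w}{su}$ vanishes at $s=0$ and has derivative $\sem{\pair wu}$ in $s$. Hence, by (P1), any program of the parameters can be pulled out of the second argument as a scalar. The same goes for the first argument.

\begin{lemma}\label{lem:rdc}
A sound reverse derivative category with a function type $F=\R\Rightarrow\R$ has a symmetric pairing of arity $1$, with kernel $K(a,y)=\ev_a^\dagger(1)(y)$. All the required equations hold between programs, and $K(a,y)=K(y,a)$.
\end{lemma}

\begin{proof}
A family $w$ gives a linear map $\bar w:\R\to F$, namely $\bar w(s)=\lambda x.\,s\,w(p,x)$. Put
\[
\pair wu=(\bar w^\dagger\circ\bar u)(1).
\]
Transposition commutes with substitution, which gives (P1). The linear program $\bar w^\dagger\circ\bar u$ equals its transpose $\bar u^\dagger\circ\bar w$, so the pairing is symmetric. Since $\bar w^\dagger$ is linear, the pairing is additive in $u$ and commutes with derivatives in parameters that occur only in $u$. By symmetry the same holds for $w$. For (P3), give $w$ and $u$ separate parameters, identify them, and use the chain rule. Finally $\ev_a\circ\bar w$ is multiplication by $w(p,a)$, so
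\[
\pair{w}{K_a}=(\bar w^\dagger\circ\ev_a^\dagger)(1)=(\ev_a\circ\bar w)^\dagger(1)=w(p,a).
\]
In particular $K(a,a')=\pair{K_a}{K_{a'}}$ is symmetric.
\end{proof}

\section{No pairing has a kernel}\label{sec:core}

This section contains the main technical argument. Throughout, we fix a sound cartesian differential category with division and a pairing of arity $d$. We write $\pair wu$ also for its denotation.

Complex-valued programs are pairs of real ones, and the pairing is extended to them bilinearly. For tuples of reals, $|\cdot|$ is the maximum norm and $\|\cdot\|$ the Euclidean norm. Let $\TT^d\subset\CC^d$ be the unit torus, with its probability measure and coordinatewise multiplication. For $m\in\ZZ^d$ we write $z^m=\prod_j z_j^{m_j}$, where \emph{negative powers stand for powers of the conjugate}. Thus $z^m$ is a polynomial in the real coordinates of $z$. Fourier coefficients are $\widehat f(m)=\int_{\TT^d}f(z)z^{-m}\,dz$, and those of a program are those of its denotation.

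\subsection{Automatic continuity}

We use the following classical theorem of \'Asgeirsson~\cite{Asg}; see also \cite[Sec.~7.3]{Hor}. \emph{If $H(\xi,\zeta)$ is smooth on $\CC\times\CC$ and satisfies $\Delta_\xi H=\Delta_\zeta H$, where $\Delta$ is the planar Laplacian, then}
\begin{equation}\label{eq:asg}
\int_\TT H(\xi,0)\,d\xi=\int_\TT H(0,\zeta)\,d\zeta .
\end{equation}

Division gives a program that maps the line to the circle:
\[
\gamma(t)=(1+it)^2\,\rec(1+t^2),\qquad \gamma\bar\gamma=1 .
\]
For $y:\R^d$ put $\gamma_\sigma(y)=(\gamma(\sigma y_1),\dots,\gamma(\sigma y_d))$. The next lemma says that the pairing may be applied to a Fourier series term by term.

\begin{lemma}\label{lem:fourier}
Let $w(x)$ be a program, $k$ a program on $\CC^d$, and $\sigma\in\RR$. The smooth function $h(\zeta)=\pair{w}{k(\zeta\gamma_\sigma)}$ has Fourier coefficients
\[
\widehat h(m)=\pair{w}{\gamma_\sigma^m}\;\widehat k(m).
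\]
Consequently $\pair{w}{k\circ\gamma_\sigma}=\sum_m\pair{w}{\gamma_\sigma^m}\,\widehat k(m)$. The same holds in the first argument of the pairing, with $1$ in place of $d$.
\end{lemma}

\begin{proof}
Put $g(z)=z^{-m}k(z)$. For $\xi,\zeta\in\CC^d$ consider the smooth function
\[
H(\xi,\zeta)=\pair{w}{\gamma_\sigma^m\cdot g(\xi+\zeta\gamma_\sigma)} .
\]
By (P3) we may differentiate inside the pairing. Write $\gamma(\sigma y_j)=C+iS$, and let $\partial,\partial'$ be the derivatives of $g$ in the real and imaginary parts of $z_j$. The derivatives in the real and imaginary parts of $\zeta_j$ act on $g$ as $C\partial+S\partial'$ and $-S\partial+C\partial'$. Their squares add up to $(C^2+S^2)(\partial^2+\partial'^2)=\partial^2+\partial'^2$. Hence
\[
\Delta_{\zeta_j}H=\Delta_{\xi_j}H\qquad(1\le j\le d).
\]
Applying \eqref{eq:asg} to each pair $(\xi_j,\zeta_j)$ in turn, with the other variables fixed, gives
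\[
\int_{\TT^d}H(0,\zeta)\,d\zeta=\int_{\TT^d}H(\xi,0)\,d\xi .
\]
For $\zeta\in\TT^d$ we have $\gamma_\sigma^m\,(\zeta\gamma_\sigma)^{-m}=\zeta^{-m}$, so the left side is $\widehat h(m)$. In $H(\xi,0)$ the factor $g(\xi)$ is a scalar, so the right side is $\pair{w}{\gamma_\sigma^m}\,\widehat k(m)$. The series in the statement is the Fourier series of $h$ at $(1,\dots,1)$, which converges to $h(1,\dots,1)$ because $h$ is smooth. Nothing in the proof depends on which argument of the pairing is varied.
\end{proof}

It follows that a pairing cannot see anything of a program beyond its denotation.

\begin{lemma}\label{lem:ext}
For programs $w(x)$ and $u(y)$, the number $\pair wu$ depends only on $\sem w$ and $\sem u$.
\end{lemma}

\begin{proof}
Suppose $\sem u=0$. Let $\varphi_\sigma(y)$ have coordinates $y_j\,\rec(1+\sigma^2y_j^2)$, and put $f(\sigma)=\pair{w}{u\circ\varphi_\sigma}$. This function is smooth, and $f(0)=\pair wu$ because $\rec(1)=1$. For $\sigma\neq0$ we have $u\circ\varphi_\sigma=k\circ\gamma_\sigma$ with $k(z)=u(\im z/(2\sigma))$. As $\sem k=0$, Lemma~\ref{lem:fourier} gives $f(\sigma)=0$. By continuity $f(0)=0$. The argument for $w$ is the same, and bilinearity finishes the proof.
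\end{proof}

For the rest of this section we identify programs with their denotations.

\subsection{Scales and distant programs}

For a program $f$ put $f^\sharp(r)=\max_{|p|\le r}|f(p)|$. A \emph{scale} is a nondecreasing function $M$ on $[1,\infty)$ such that $r\le M(r)\le f^\sharp(r)$ for some program $f$ and all $r\ge1$. Scales measure the growth that the category can define. Observe that
\begin{equation}\label{eq:param}
|c|\le f^\sharp(r)\quad\Longrightarrow\quad c=s\,f(rt)\ \text{ for some } |s|\le1,\ |t|\le 1 .
\end{equation}

\begin{lemma}\label{lem:scales}
Scales are closed under sums, products, composition and multiplication by constants $\ge1$. Every $f^\sharp$ is bounded by a scale.
\end{lemma}

\begin{proof}
Let $M\le f^\sharp$ and $N\le g^\sharp$. Each of $M+N$, $MN$ and $cM$ is bounded by $h^\sharp$, where $h$ is respectively $2+f(p)^2+g(q)^2$, $f(p)g(q)$ and $cf$. By \eqref{eq:param}, $M\circ N\le h^\sharp$ for $h=f(s_1g(q_1),\dots,s_eg(q_e))$, where $e$ is the arity of $f$. For the last claim, the bound for sums shows that $r+f^\sharp(r)$ is a scale.
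\end{proof}

Division also provides a bump function,
\[
b(x)=1-x^2\,\rec(x^2),\qquad b(0)=1,\qquad b(x)=0\ \text{ for }|x|\ge1 .
\]
Fix $\varepsilon\in(0,1)$ with $b\ge\frac12$ on $[-\varepsilon,\varepsilon]$. Then $\psi(x)=b(2b(x))$ is $0$ for $|x|\le\varepsilon$ and $1$ for $|x|\ge1$.

The next lemma fits programs that are supported far from the origin into a single compact family, even after they are multiplied by large factors. The point is that far from the origin a large parameter can be recomputed from the argument.

\begin{lemma}\label{lem:far}
Let $u(p,y)$ be a family, with $y$ of any dimension, and let $M$ be a scale. There is a family $\tilde u$ with the following property. If $r\ge1$, $|p|\le M(r)$, and $u_p(y)=0$ whenever $|y|\le r$, then $M(r)\,u_p=\tilde u_{p'}$ for some $|p'|\le1$.
\end{lemma}

\begin{proof}
Let $M\le f^\sharp$ and $p=(p_1,\dots,p_e)$. Define programs of $(\sigma,y)$ by
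\[
\nu=\sigma^2\|y\|^2,\qquad \rho=\varepsilon^{-1}\sigma\|y\|^2\,\rec(\nu/\varepsilon),
\]
so that $\rho=1/\sigma$ wherever $\nu\ge\varepsilon$. With parameters $p'=(\sigma,s_0,t_0,\dots,s_e,t_e)$, put
\[
\tilde u(p',y)=\psi(\nu)\cdot s_0f(\rho t_0)\cdot u\bigl(s_1f(\rho t_1),\dots,s_ef(\rho t_e),\,y\bigr).
\]
Given $r$ and $p$, take $\sigma=1/r$ and use \eqref{eq:param} to arrange $s_0f(rt_0)=M(r)$ and $s_if(rt_i)=p_i$. Then $\tilde u_{p'}=\psi(\nu)M(r)u_p$: where $\nu\ge\varepsilon$ this holds because $\rho=r$, and elsewhere both sides vanish. If $\nu\ge1$ then $\psi(\nu)=1$. If $\nu<1$ then $|y|\le r$, so $u_p(y)=0$. Thus the factor $\psi(\nu)$ can be dropped.
\end{proof}

We will also need narrow spikes. For real $n\ge1$ and $z\in\CC^d$ put
\[
b_n(x)=b(4dn^2x)^2,\qquad \ell(z)=\sum_{j}(1-\re z_j),\qquad P_n(z)=b_n(\ell(z)).
\]
Both $b_n$ and $P_n$ are families with parameter $n$.

\begin{lemma}\label{lem:spike}
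There is $c_0>0$ such that $|\widehat{P_n}(m)|\ge c_0n^{-d}$ whenever $n\ge1$ and $|m|\le n$.
\end{lemma}

\begin{proof}
Write $z_j=e^{i\theta_j}$ with $|\theta|\le\pi$, so that $\frac{2}{\pi^2}\|\theta\|^2\le\ell(z)\le\frac12\|\theta\|^2$. Where $P_n(z)\ne0$ we have $\|\theta\|<\pi/(n\sqrt{8d})$, and so $|m\cdot\theta|<\pi/\sqrt8<\pi/2$. As $P_n\ge0$, the real part of $\widehat{P_n}(m)$ is at least $\cos(\pi/\sqrt8)\int_{\TT^d}P_n$. Finally $P_n\ge\frac14$ on the ball $\|\theta\|\le\sqrt{\varepsilon/(2d)}\,/n$.
\end{proof}

\subsection{Probing a kernel}

Suppose now, for a contradiction, that the pairing has a kernel $K$. We will show that a spike placed at distance $r$ is reproduced by the part of $K$ that lies within distance $r$, and then that this part is too smooth to reproduce a very narrow spike.

For $r,n\ge1$ define the \emph{probe}
\[
w_{r,n}(x)=b_n(r+2-x).
\]
It vanishes on $[-r,r]$ and equals $1$ at $r+2$. Next, put $\iota(z)=\im z\cdot\rec(1+\re z)$. For $|t|\le1$ we have $1+\re\gamma(t)=2/(1+t^2)\ge1$, and hence $\iota(\gamma(t))=t$. So the family
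\[
k_{r,a}(z)=K\bigl(a,\,r\iota(z_1),\dots,r\iota(z_d)\bigr)
\]
satisfies $k_{r,a}(\gamma_{1/r}(y))=K(a,y)$ for $|y|\le r$. We abbreviate
\[
Q(r,n,a)=\pair{w_{r,n}}{k_{r,a}\circ\gamma_{1/r}},\qquad c_m(r,n)=\pair{w_{r,n}}{\gamma_{1/r}^m}.
\]
Whenever we treat these expressions as families, $\sigma=1/r\in(0,1]$ is a separate parameter.

\begin{lemma}\label{lem:near}
For every scale $M$ there is a constant $C$ such that
\[
|w_{r,n}(a)-Q(r,n,a)|\le C/M(r)\qquad\text{for } r\ge1,\quad 1\le n\le M(r),\quad |a|\le3r .
\]
\end{lemma}

\begin{proof}
The difference is $\pair{w_{r,n}}{u}$, where $u=K_a-k_{r,a}\circ\gamma_\sigma$ and $\sigma=1/r$. Both arguments vanish within distance $r$ of the origin, and their parameters are bounded by $3M(r)$. Apply Lemma~\ref{lem:far} to both families, with the scale $3M$. Then $9M(r)^2$ times the difference is a value of the fixed smooth function $(p',q')\mapsto\pair{\tilde w_{p'}}{\tilde u_{q'}}$ on the unit cube, where that function is bounded.
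\end{proof}

\begin{lemma}\label{lem:bounds}
There is a scale $U$ such that, whenever $r,n\in[1,t]$ and $|a|\le3r$:
\begin{itemize}
\item[(a)] $\bigl|Q(r,n,a)-\sum_{|m|\le L}c_m(r,n)\,\widehat{k_{r,a}}(m)\bigr|\le U(t)/L$ for all $L\ge1$;
\item[(b)] $|c_m(r,n)|\le U(t)$ for $|m|\le t$;
\item[(c)] $|\widehat{k_{r,a}}(m)|\le U(t)$ for all $m$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:scales} it is enough to find a scale for each item.

(a) The function $h=\pair{w_{r,n}}{k_{r,a}(\zeta\gamma_\sigma)}$ is a program of $(r,n,a,\sigma,\zeta)$, and so are its partial derivatives. For $\zeta\in\TT^d$ and the stated parameters, those of order at most $d+1$ are therefore bounded by a scale $M(t)$. Integration by parts gives $|\widehat h(m)|\le C_d\,M(t)\,|m|^{-d-1}$ for $m\ne0$. Sum over $|m|>L$ and use Lemma~\ref{lem:fourier}.

(b) Lemma~\ref{lem:fourier} with $k=P_t$, together with Lemma~\ref{lem:spike}, gives
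\[
|c_m(r,n)|\le c_0^{-1}t^d\max_{\zeta\in\TT^d}\bigl|\pair{w_{r,n}}{P_t(\zeta\gamma_\sigma)}\bigr| .
\]
The pairing on the right is a program whose arguments are bounded by $t$.

(c) The program $k_{r,a}(z)$ is evaluated at arguments bounded by $3t$.
\end{proof}

Smoothness makes Fourier coefficients decay faster than any polynomial. This is not enough for us, since $U$ may grow much faster than a polynomial. The next lemma uses the kernel itself to find frequencies at which the Fourier coefficients of every program decay faster than every scale.

\begin{lemma}\label{lem:freq}
There are a scale $V$, a number $X_0\ge1$, and frequencies $m_X\in\ZZ^d$ for $X\ge X_0$, with $|m_X|\le V(X)$, such that the following holds. For every family $v(q,z)$ on $\CC^d$ and every scale $M$, there is a scale $N$ with
\[
|\widehat{v_q}(m_X)|\le N(t)/M(X)\qquad\text{for } X\ge X_0,\quad t\ge1,\quad |q|\le t .
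\]
\end{lemma}

\begin{proof}
Take $r=X$, $n=1$ and $a=X+2$, so that $w_{X,1}(a)=1$. Apply Lemma~\ref{lem:near} with the identity scale, and Lemma~\ref{lem:bounds}(a) with $t=X$ and $L=4U(X)$. For all $X$ beyond some $X_0$ they give
\[
\Bigl|\sum_{|m|\le 4U(X)}c_m(X,1)\,\widehat{k_{X,a}}(m)\Bigr|\ge\tfrac12 .
\]
The sum has at most $(12U(X))^d$ terms. Put $V=2U\cdot(12U)^d$. By Lemma~\ref{lem:bounds}(c) there is $m_X$ with
\[
|m_X|\le V(X),\qquad |c_{m_X}(X,1)|\ge1/V(X).
\]

Now let $v$ and $M$ be given. Lemma~\ref{lem:far}, for the probes and the scale $VM$, gives a family $\tilde w$ such that each $V(X)M(X)\,w_{X,1}$ is some $\tilde w_{p'}$ with $|p'|\le1$. By Lemma~\ref{lem:fourier},
\[
|\widehat{v_q}(m_X)|\le V(X)\max_{\zeta\in\TT^d}\bigl|\pair{w_{X,1}}{v_q(\zeta\gamma_{1/X})}\bigr|
\le\frac1{M(X)}\max_{\substack{|p'|\le1,\ |\sigma|\le1\\ \zeta\in\TT^d}}\bigl|\pair{\tilde w_{p'}}{v_q(\zeta\gamma_\sigma)}\bigr| .
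\]
The last pairing is a program of $(p',\sigma,\zeta,q)$ that does not depend on $X$. For $|q|\le t$ the maximum is therefore bounded by a scale $N(t)$.
\end{proof}

\begin{theorem}\label{thm:core}
In a sound cartesian differential category with division, no pairing of any arity has a kernel.
\end{theorem}

\begin{proof}
Suppose there is a kernel, and take $U$, $V$ and $m_X$ as above. Define scales of $X$ by
\[
n=V(X),\qquad L=Xn^d\,U(n),\qquad M(X)=Xn^d\,(3L)^d\,U(L).
\]
Put $a(r,\omega)=r+2-\ell(\omega)$, so that $w_{r,n}(a(r,\omega))=P_n(\omega)$. For $r\ge d$ and $\omega\in\TT^d$ we have $|a(r,\omega)|\le3r$. Apply Lemma~\ref{lem:freq} to the scale $M$ and the family
\[
v_{(r,z)}(\omega)=k_{r,\,a(r,\omega)}(z),
\]
and let $N$ be the resulting scale. All choices so far are independent of $r$.

Now let $r\ge\max(d,X_0)$ and set $X=rN(r)$. Then $r\le X\le n\le L$, and $Xn^d$ is a scale of $r$ that bounds $n$. Apply Lemma~\ref{lem:near} with this scale, and Lemma~\ref{lem:bounds}(a) with $t=n$. We obtain a constant $C$, independent of $r$, such that for all $\omega\in\TT^d$
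\begin{equation}\label{eq:final}
\Bigl|P_n(\omega)-\sum_{|m|\le L}c_m(r,n)\int_{\TT^d}v_{(r,z)}(\omega)\,z^{-m}\,dz\Bigr|\le\frac{C+1}{Xn^d}.
\end{equation}

Take the Fourier coefficient in $\omega$ at the frequency $m_X$. Since $|m_X|\le n$, the coefficient of $P_n$ has modulus at least $c_0n^{-d}$. By Lemma~\ref{lem:freq} with $t=r$, the coefficient of each integral has modulus at most $N(r)/M(X)$. There are at most $(3L)^d$ terms, and $|c_m(r,n)|\le U(L)$ by Lemma~\ref{lem:bounds}(b). So the coefficient of the sum has modulus at most
\[
(3L)^d\,U(L)\,\frac{N(r)}{M(X)}=\frac{N(r)}{Xn^d}=\frac1{r\,n^d}.
\]
Multiplying by $n^d$, we get from \eqref{eq:final} that $c_0\le 1/r+(C+1)/X\le(C+2)/r$. This is false for large~$r$.
\end{proof}

\section{Impossibility theorems}

\subsection{Function types and cotangent types}

\begin{theorem}\label{thm:main}
A sound reverse derivative category with division has no function type $\R\Rightarrow\R$. In particular, it is not closed.
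\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:rdc} and Theorem~\ref{thm:core}.
\end{proof}

\begin{remark}
Once division is among the primitives, the correctness theorem of~\cite{AGSZ} cannot be extended to all types by passing to a sound closed reverse derivative category. This is independent of the AD algorithm, because the category that would provide the specification does not exist.
\end{remark}

We next allow the cotangents of $F=\R\Rightarrow\R$ to have some other type $T$. A cotangent should act linearly on perturbations of a function. The reverse pass through the application $w\mapsto w(a)$, started at $1$, should return a cotangent that acts as the forward derivative of that application does. We ask for nothing more.

\begin{definition}
A \emph{cotangent type} for $F$ in a closed cartesian differential category is an object $T$ with morphisms $\beta:F\times T\to\R$ and $\kappa:\R\to T$, such that $\beta$ is linear in each argument and $\beta(w,\kappa(a))=w(a)$.
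\end{definition}

\emph{Simple types} are built from $\R$ by finite products and $\Rightarrow$. The \emph{order} of $\R$ is $0$, that of a product is the maximum over its factors, and that of $A\Rightarrow B$ is $\max(1+\operatorname{ord}A,\operatorname{ord}B)$.

\begin{theorem}\label{thm:order}
In a sound closed cartesian differential category with division, the least order of a simple type that is a cotangent type for $\R\Rightarrow\R$ is exactly $2$.
\end{theorem}

\begin{proof}
For the upper bound take $T=F\Rightarrow\R$ and $\kappa(a)=\lambda w.\,w(a)$. Let $\beta(w,u)$ be the derivative of $w'\mapsto u(w')$ at $0$ in direction $w$. It is linear in $w$, as every derivative is. It is linear in $u$ because evaluation is linear and partial derivatives commute. Since $\ev_a$ is linear, $\beta(w,\kappa(a))=w(a)$.

Conversely, suppose that a cotangent type $T$ has order at most $1$. The currying isomorphisms are linear, so we may take $T=\prod_{i=1}^k(\R^{d_i}\Rightarrow\R)$ with $d_i\ge0$. Choose $d\ge1$ larger than every $d_i$, and polynomials $e_i$ with $e_i(i)=1$ and $e_i(j)=0$ for the other $j\in\{1,\dots,k\}$. Define $I:T\to(\R^d\Rightarrow\R)$, and $J$ in the opposite direction, by
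\[
I(u_1,\dots,u_k)=\lambda(t,y).\sum_i e_i(t)\,u_i(y_1,\dots,y_{d_i}),\qquad
J(u)_i=\lambda y.\,u(i,y,0,\dots,0).
\]
Both are linear and $J\circ I=\mathrm{id}$. Put
\[
\pair wu=\beta\bigl(\lambda x.\,w(p,x),\ J(\lambda y.\,u(p,y))\bigr).
\]
This is a pairing of arity $d$, by bilinearity of $\beta$ and the chain rule. It has the kernel $K(a,y)=I(\kappa(a))(y)$, contrary to Theorem~\ref{thm:core}.
\end{proof}

The theorem concerns the pointwise linear structure of $T$. It does not exclude coding a tape of calls as a first-order function and using concatenation of tapes as addition.

\subsection{Exponentials with no compatibility condition}

Say that a set of smooth functions is \emph{closed under difference quotients} if, together with $f(s,p)$, it contains the smooth function $\tilde f$ defined by $f(s,p)=f(0,p)+s\tilde f(s,p)$. This is the Fermat property of Dubuc and Kock~\cite{DK}. It holds in $\Smooth$ by Hadamard's lemma. In its presence, we need assume nothing about how the exponential relates to addition or differentiation.

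\begin{theorem}\label{thm:bare}
Let $\mathcal S$ be a reverse derivative subcategory of $\Smooth$ that contains the polynomials, has division, and is closed under difference quotients. If $\mathcal S$ is a full reverse derivative subcategory of $\mathcal C$, then the exponential $\R\Rightarrow\R$ does not exist in $\mathcal C$. In particular, $\Smooth$ is not a full reverse derivative subcategory of any reverse derivative category that is cartesian closed.
\end{theorem}

\begin{proof}
Suppose the exponential $F$ exists. Define $\Phi(w,u):\R$ as the partial reverse derivative of $s\mapsto\lambda x.\,s\,w(x)$ at $s=0$, applied to $u:F$. Define $\kappa(a,s):F$ as the partial reverse derivative of $u\mapsto u(a)$ at $\lambda x.\,0$, applied to $s:\R$. The composite of the two maps being differentiated is $s\mapsto s\,w(a)$. So \eqref{eq:rd} gives
\[
\Phi(w,\kappa(a,s))=s\,w(a),\qquad\kappa(a,0)=0 .
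\]
The zero of $F$ need not be the zero function; write $o(y)$ for its value at $y$. By fullness and closure under difference quotients, $\kappa(a,s)(y)=o(y)+s\,v(a,s,y)$ for some $v$ in $\mathcal S$.

From now on we omit $\lambda$'s, and all arithmetic on functions is pointwise. For families $w,u$ put
\[
\pair wu=\partial_t\partial_s\,\Phi(tw,\ o+su)\big|_{t=s=0}.
\]
This lies in $\mathcal S$ by fullness, and satisfies (P1). It is $\RR$-bilinear, by the ordinary chain rule for the smooth function $\Phi(t_1w_1+t_2w_2,\,o+s_1u_1+s_2u_2)$ of four real variables.

For (P3) it suffices to treat one parameter $p$, at $p=0$. Write $w_p=w_0+p\tilde w_p$ and $u_p=u_0+p\tilde u_p$ with $\tilde w,\tilde u$ in $\mathcal S$. Then
\[
\pair{w_p}{u_p}-\pair{w_0}{u_0}=p\,\bigl(\pair{\tilde w_p}{u_0}+\pair{w_p}{\tilde u_p}\bigr),
\]
and the bracket is continuous in $p$. Dividing by $p$ and letting $p\to0$ gives (P3).

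Finally put $K(a,y)=v(a,0,y)$. Fix $w$ and $a$, and consider the smooth function
\[
f(t,s,s')=\Phi\bigl(tw,\ o+s\,v(a,s',-)\bigr).
\]
We have $f(t,s,s)=ts\,w(a)$, and $f(t,0,s')$ does not depend on $s'$. Hence $\partial_sf(t,0,0)=t\,w(a)$, and so $\pair{w}{K_a}=w(a)$. This contradicts Theorem~\ref{thm:core} for $\mathcal S$.
\end{proof}

\subsection{Categories without division}

Without division we prove two weaker results. The first is that gradients at a function type cannot be trusted for optimisation.

\begin{proposition}\label{prop:descent}
In a sound reverse derivative category with a function type $F=\R\Rightarrow\R$, there is a linear loss $L:F\to\R$ whose denotation strictly increases under every gradient descent step $u\mapsto u-\eta\,\Rd[L](u,1)$, for all $u:1\to F$ and real $\eta>0$.
\end{proposition}

\begin{proof}
Consider the real symmetric bilinear form on programs $w(x)$ given by Lemma~\ref{lem:rdc}. If it were positive semidefinite, then $K(a,a)\ge0$, and the Cauchy--Schwarz inequality would give $w(a)^2\le\pair ww\,K(a,a)$ for all real $a$. This fails for $w(x)=x\,(1+K(x,x))$ and large $a$. So $\pair ww<0$ for some program $w$. The loss $L=\bar w^\dagger$ has gradient $w$ everywhere, and a step changes it by $-\eta\pair ww>0$.
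\end{proof}

The second result concerns the reverse rule for application. In a closed reverse derivative category write
\[
\delta_B(a,b)=\ev_a^\dagger(b)\;:\;\R\Rightarrow B\qquad(a:\R,\ b:B).
\]
Call the category \emph{natural} if this rule is natural in the result type, that is, if for every linear $L:B\to B'$ in any context
\[
\delta_{B'}(a,Lb)=\lambda x.\,L\bigl(\delta_B(a,b)(x)\bigr).
\]

\begin{theorem}\label{thm:natural}
Suppose a natural closed reverse derivative category satisfies {\rm(S1)} and {\rm(S2)}, and has the usual reverse derivative on polynomials. Then it has a program $g:\R\to\R$ with
\[
\D[g]=0,\qquad g(0)=1,\qquad g(1)=0 .
\]
In particular, no natural closed reverse derivative category is sound.
\end{theorem}

\begin{proof}
The equations of Lemma~\ref{lem:rdc} did not use (S3). So we have a symmetric $K$, and $\delta_\R(a,s)=\lambda x.\,sK(a,x)$ by (S2). Let $E=\R\Rightarrow F$. Naturality for the map $s\mapsto\lambda y.\,s\,v(y)$, in the context $v:F$, gives
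\begin{equation}\label{eq:delta}
\delta_F(a,v)=\lambda x.\lambda y.\,K(a,x)\,v(y).
\end{equation}
Let $\theta:E\to\R$ be the transpose of $\bar K:s\mapsto\lambda x.\lambda y.\,sK(x,y)$. Transposing the equation $\ev_a\circ\bar K=\delta_\R(a,-)$ gives
\begin{equation}\label{eq:theta}
\theta(\delta_F(a,v))=v(a).
\end{equation}
Let $S:F\to F$ be the linear map $Sv=\lambda y.\,y\,v(y)$. Transposing $\ev_a\circ S=a\cdot\ev_a$ gives
\begin{equation}\label{eq:eigen}
S^\dagger\bigl(\lambda x.\,sK(x,a)\bigr)=\lambda x.\,asK(x,a).
\end{equation}

Define linear maps $S_1,S_2:E\to E$ by
\[
S_1k=\lambda x.\lambda y.\,S^\dagger\bigl(\lambda x'.\,k(x')(y)\bigr)(x),\qquad S_2k=\lambda x.\lambda y.\,y\,k(x)(y).
\]
By \eqref{eq:delta} and \eqref{eq:eigen}, $S_1\delta_F(a,v)=\delta_F(a,av)$ and $S_2\delta_F(a,v)=\delta_F(a,Sv)$. By \eqref{eq:theta}, $\theta$ sends both to $a\,v(a)$. Thus $\theta S_1\circ\ev_a^\dagger=\theta S_2\circ\ev_a^\dagger$, and transposing gives $\ev_a\circ(\theta S_1)^\dagger=\ev_a\circ(\theta S_2)^\dagger$. Since $a$ is a variable, the $\eta$-law shows that the two transposes are equal. Hence $\theta S_1=\theta S_2$.

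Let $K'$ be the derivative of $K$ in its second argument, and put
\[
\tau(t)=\theta\bigl(\lambda x.\lambda y.\,K(x,ty)\bigr),\qquad k_t=\lambda x.\lambda y.\,K'(x,ty).
\]
Since $\theta$ is linear, $\tau'(t)=\theta(S_2k_t)$. Differentiating \eqref{eq:eigen} in $a$, at $s=1$, and substituting $a=ty$ gives
\[
S_1k_t=\lambda x.\lambda y.\,\bigl(K(x,ty)+ty\,K'(x,ty)\bigr).
\]
Apply $\theta$, and pull out the scalar $t$ using (S2). We obtain
\[
\tau'=\theta(S_2k_t)=\theta(S_1k_t)=\tau+t\tau'.
\]
Also $\tau(0)=\theta(\delta_F(0,\lambda y.\,1))=1$. So $g(t)=(1-t)\,\tau(t)$ has the three stated properties. No smooth function has them.
\end{proof}

\begin{example}
The conflict is with real analysis, and not among the categorical axioms. Fix a prime $q$, and take as morphisms $n\to m$ the $m$-tuples of elements of
\[
\mathbb F_q[x_1,\dots,x_n]\big/\bigl(x_1^{q^2}-x_1^q,\ \dots,\ x_n^{q^2}-x_n^q\bigr).
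\]
Every element satisfies $f^{q^2}=f^q$, so substitution is well defined. The relations have derivative zero, so the reverse derivative of polynomials descends to the quotient. Expansion in the monomials $x^\alpha$ with all $\alpha_i<q^2$ makes $m\,q^{2n}$ a function type $n\Rightarrow m$. We find $\delta_B(a,b)=\lambda x.\sum_{i<q^2}a^ix^i\,b$, which is natural. The construction above gives $g(t)=1-t^{q^2}$, which does have derivative zero in characteristic $q$.
\end{example}

\section{Related work}

\subsection{Differential categories}

Reverse derivative categories and their description by transposes are due to Cockett et al.~\cite{RDC}. Cruttwell, Gallagher, Lemay and Pronk~\cite{MRDC} develop the monoidal version and argue that it must be self-dual compact closed. Lemay~\cite{LemF} shows that finite-dimensional Hilbert spaces carry only the trivial differential structure, by playing the trace against the derivative. The proof of Theorem~\ref{thm:natural} shares that idea, since $\tau(t)$ behaves as the trace of a dilation. Here no trace or finite dimension is given, and the functional $\theta$ has to be built from naturality.

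Two existing frameworks weaken the structure that we rule out. Linearly closed categories~\cite{LemJ} internalise only the linear maps. Reverse tangent categories~\cite{RTC} no longer give cotangents the type of points.

Huot, Staton and V\'ak\'ar~\cite[App.~A]{HSV} prove by a dimension argument that Euclidean spaces and manifolds are not cartesian closed. For forward derivatives this is repaired by adding objects. Theorem~\ref{thm:bare} shows that adding objects cannot repair it for reverse derivative categories.

\subsection{Automatic differentiation}

Known higher-order reverse-mode algorithms avoid Theorem~\ref{thm:order} in different ways. In \cite{PS,AGSZ} the sensitivity of a closure consists of the sensitivities of its captured variables, so its shape is not determined by the type of the closure. Brunel, Mazza and Pagani~\cite{BMP} pair real numbers with linear continuations. CHAD~\cite{CHAD} adds a type former, the copower, for the cotangents of functions. Our lower bound shows that, with division, the simplest alternative is unavailable: the sensitivity of a function cannot be another first-order function, accumulated pointwise.

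\subsection{Analysis}

It is classical that the Fr\'echet space $C^\infty(\RR)$ is not isomorphic to its dual, and this suggests our results. The usual proofs rely on completeness and on continuity of functionals. Neither is available for an arbitrary set of programs, which Lemmas~\ref{lem:fourier} and~\ref{lem:far} are designed to handle. The link between the ultrahyperbolic equation and integrals over a moving line goes back to John~\cite{John}. Lemma~\ref{lem:fourier} applies a similar observation to an unknown functional, in order to show that it behaves like an integral. The inequality in Proposition~\ref{prop:descent} is the basic estimate for reproducing kernels~\cite{Aro}.

\section{Conclusion and further work}

We have shown that a sound reverse derivative category with division cannot have even the simplest function type. We traced this to a lower bound on the order of cotangent types, which holds in every sound closed model of forward differentiation with division. Without division, a sound closed reverse derivative category cannot be natural, and its gradients cannot always be used for descent.

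We have not decided whether some sound closed reverse derivative category without division exists, for instance one whose programs are all analytic. Lemma~\ref{lem:far} depends on cutoff functions and does not apply there. We have also assumed (S2) and total smooth denotations throughout, so languages with recursion or non-smooth primitives are outside the scope of our theorems. Finally, it would be interesting to know whether the cotangents of a type of order $n$ require order $n+1$ for every $n\ge1$. Theorem~\ref{thm:order} is the first case.

\end{document}
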